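# The Stability Threshold of the Partially Implicit Langevin Scheme and Its MCMC Variant in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $\theta$-method for the Langevin diffusion, and its Metropolis-Hastings version, for targets $e^{-U}$ on $\mathbb R^m$ with tails lighter than Gaussian. The potential $U$ is $C^2$, with Hessian bounded below so that the implicit step is well posed. No convexity, symmetry, homogeneity or polynomial growth is assumed. With Gaussian noise, the unadjusted scheme is geometrically ergodic if and only if $\theta\ge 1/2$. With Student noise, and under two regularity conditions on $U$, the adjusted chain has the threshold $\theta^*=\kappa/(1+\kappa)$, where $\kappa\in[1,\infty]$ compares the gradients at opposite points of distant level sets. It is geometrically ergodic for $\theta>\theta^*$ and for $\theta=1$, but not for $\theta<\theta^*$. Among the polynomial potentials in our class, $\theta^*=1/2$ up to degree six, whereas a convex polynomial of degree eight has $\theta^*>1/2$. With Gaussian noise, under the same conditions, no $\theta$ makes the adjusted chain geometrically ergodic if $U$ grows at least like $|x|^p$ for some $p>2$.

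KEY WORDS: Langevin diffusions; geometric ergodicity; stochastic $\theta$-method; Metropolis-Hastings algorithm

AMS Subject Classifications: 60J22, 60J60, 65C05

## 1 Introduction

Explicit Langevin algorithms are unstable when the target has light tails (Roberts and Tweedie, 1996a). Casella, Roberts and Stramer (2011) showed that treating the drift partly implicitly repairs this for the one-dimensional densities $\exp(-\gamma|x|^{d+2})$, $d>0$. They found that an implicit weight above $1/2$ suffices, both before and after the Metropolis-Hastings correction, and they left higher dimensions open. We determine the weight that their first scheme needs for general light-tailed targets in any dimension. After the correction, it depends on the geometry of the target.

### 1.1 The problem

Let $\pi\propto e^{-U}$ with $U\in C^2(\mathbb R^m)$. Fix a step size $\delta>0$ and a weight $\theta\in(0,1]$, and write
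$$h=\delta/2,\qquad \sigma=\sqrt\delta,\qquad \rho=(1-\theta)/\theta .$$
The $\theta$-method for the diffusion $dl_t=-\frac12\nabla U(l_t)\,dt+dW_t$ is
$$L_{n+1}=L_n-h\big(\theta\nabla U(L_{n+1})+(1-\theta)\nabla U(L_n)\big)+\sigma\xi_{n+1},\tag{1}$$
where the $\xi_n$ are i.i.d. Following Casella et al. (2011), we call this chain UPILA1. The Metropolis-Hastings chain with proposal (1) is called MAPILA1. We ask which weights and which noise distributions make these chains geometrically ergodic.

### 1.2 The motivating example

Let $U(x)=x^4$ for $x\ge0$ and $U(x)=81x^4$ for $x<0$, and take $\theta<1$. From a distant point $x$, the scheme moves to a point $y$ with $U'(y)\approx-\rho U'(x)$. A move from left to right multiplies $U$ by about $(3\rho)^{4/3}$, and a move from right to left by about $(\rho/3)^{4/3}$.

The unadjusted chain alternates between these moves, so it contracts when $\rho<1$, that is, when $\theta>1/2$. The adjusted chain must accept each move separately, and this requires $\theta>3/4$. At $\theta=0.7$, the value used in most simulations of Casella et al. (2011), it sticks in the left tail. The factor $3$ is the ratio of the slopes of $U$ at the two ends of a sublevel set. We show that the same ratio governs the general case.

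### 1.3 Scope of the paper

For their one-dimensional family, Casella et al. (2011) give three results on (1).

- With Gaussian noise, UPILA1 is geometrically ergodic exactly for $\theta\ge1/2$ (their Theorem 1).
- With Gaussian noise, MAPILA1 is never geometrically ergodic (their Theorem 3(b)).
- With Student noise, a device taken from Stramer and Tweedie (1999), MAPILA1 is geometrically ergodic for $\theta>1/2$ (their Theorem 4).

Later work has extended the first result. Hodgkinson et al. (2021) prove geometric ergodicity in $\mathbb R^m$ for $\theta\ge1/2$ when the drift is dissipative and globally Lipschitz, which excludes light tails. Liu and Liu (2025) remove the growth restriction for $\theta>1/2$. At $\theta=1/2$ they obtain unique ergodicity without a rate, and they do not treat $\theta<1/2$. Our Theorem 1 settles these two cases for light tails.

For adjusted chains, the closest work is Dobson et al. (2026) on the implicit midpoint rule, which is a different proposal. For light tails they prove geometric ergodicity when $U$ is convex with a radially symmetric leading term. They also show that the symmetry cannot simply be dropped. We know of no multivariate result for MAPILA1 with light tails.

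Our main result is Theorem 2. Under the assumptions of Section 2, it gives the exact threshold for MAPILA1 with sufficiently heavy noise. Above the threshold, it also gives a burn-in of order at most $\log U(x)$ from a distant point $x$. Theorem 3 shows that light noise fails.

Section 2 describes the targets. Sections 3 and 4 treat the unadjusted and adjusted chains. Section 5 covers polynomial potentials, the case $\theta=\theta^*$, a Poisson model and a split-step variant. Section 6 concludes.

## 2 The Partial Implicit Scheme and the Class of Targets

We add a constant to $U$ so that $U\ge1$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, limits are taken as $|x|\to\infty$. Put
$$F(x)=x+h\theta\nabla U(x),\qquad \mu(x)=x-h(1-\theta)\nabla U(x)=-\rho F(x)+x/\theta .$$
Then (1) reads $F(L_{n+1})=\mu(L_n)+\sigma\xi_{n+1}$. **Throughout the paper we assume:**

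**(W)** $\nabla^2U\succeq-\lambda I$ for some $\lambda\ge0$ with $h\theta\lambda<1$.

Thus $F$ is a $C^1$ diffeomorphism of $\mathbb R^m$, and $J=\det DF\ge(1-h\theta\lambda)^m$. The assumption is close to necessary for this. If $F$ is a diffeomorphism, then $DF$ is nonsingular everywhere and positive definite at a minimum of $U$, so $h\theta\nabla^2U\succ-I$. For convex $U$, (W) allows every step size. It implies
$$U(z)\ge U(x)+\langle\nabla U(x),z-x\rangle-\tfrac\lambda2|z-x|^2\qquad\text{for all }x,z.\tag{2}$$

The following conditions are assumed only where stated.

**(D)** *Dissipativity:* $\liminf\langle x,\nabla U(x)\rangle/|x|^2>0$.

**(L)** *Light tails:* $U(x)/|x|^2\to\infty$.

**(H)** *Hessian growth:* $\log(1+\|\nabla^2U(x)\|)=o(U(x))$.

**(R)** *Regularity:* for every $s\in(0,1)$ there is $\varepsilon\in(0,1)$ such that every sufficiently distant $x$ admits a point $z$ with
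$$U(z)\le(1-\varepsilon)U(x),\qquad U(x)-U(z)\ge s\langle\nabla U(x),x-z\rangle .$$

Condition (R) asks that some step passing the sufficient decrease test of Armijo (1966) remove a fixed fraction of the potential.

**Lemma 1.** *Write $g=\nabla U(x)$.*

*(a) Under (D), $c|x|^2\le U(x)\le C(1+|g|^2)$ for all $x$, and $|x|+|g|\le C\langle x,g\rangle$ for large $|x|$. If (H) also holds, then $\log|g|=o(U(x))$.*

*(b) Under (L), $\langle x,g\rangle\ge(1-o(1))U(x)$, so (D) holds. Moreover $U(x)=o(|g|^2)$ and $|g|=o(\langle x,g\rangle)$.*

*(c) Under (L), condition (R) holds if, for some $B>0$ and all large $|x|$,*
$$U(x)\,\langle x,\nabla^2U(x)x\rangle\le B\langle x,g\rangle^2 .\tag{3}$$

PROOF: Fix $u\ge0$, and apply (2) with $z$ of length $u$ in the direction of $g$. This gives
$$\langle x,g\rangle\ge U(x)+u|g|-C_u(1+|x|^2).\tag{4}$$

(a) Integrating (D) along rays gives $U\ge c|x|^2$. For large $|x|$, (D) gives $|x|\le C|g|$, and (4) with $u=1$ gives $U(x)+|g|\le C\langle x,g\rangle\le C|g|^2$.

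Since $U+\lambda|\cdot|^2/2$ is convex, $U\le CU(x)$ on the segment $[0,x]$. By (H), for every $\eta>0$ we then have $|g|\le|\nabla U(0)|+C_\eta|x|e^{\eta U(x)}$.

(b) Now (4) reads $\langle x,g\rangle\ge(1-o(1))U(x)+u|g|$ for every fixed $u$. All the claims follow, because $|x|=o(\sqrt{U(x)})$.

(c) Choose $\varepsilon$ with $(1-\varepsilon)^B=s$. Put $f(u)=U(ux)$, and let $u_0$ be the largest $u<1$ with $f(u)=(1-\varepsilon)f(1)$. For large $|x|$ we have $f'>0$ and $ff''\le Bf'^2$ on $[u_0,1]$. Hence $f'/f^B$ is non-increasing there, and $f'\ge sf'(1)$. Integration shows that $z=u_0x$ satisfies (R). $\square$

For example, $\gamma|x|^p$ with $p>2$, $\sum_i\cosh x_i$ and $\exp(|x|^2)$ satisfy (L), (H) and (3). Polynomials are treated in Section 5.1.

**The threshold.** Assume (L). Call $x,x'$ *opposite with ratio $k$* if
$$U(x)=U(x'),\qquad \nabla U(x)=-k\nabla U(x')\ne0,\qquad k>0 .$$
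Every distant $x$ has an opposite point. To find one, minimise $\langle\nabla U(x),\cdot\rangle$ over the compact set $\{U\le U(x)\}$ and apply the Lagrange condition, noting that $\nabla U$ does not vanish on high level sets. Define
$$\kappa=\limsup_{t\to\infty}\ \sup\{k:\ \text{some opposite pair in }\{U=t\}\text{ has ratio }k\},\qquad \theta^*=\frac{\kappa}{1+\kappa},$$
with $\theta^*=1$ if $\kappa=\infty$. Exchanging $x$ and $x'$ inverts $k$, so $\kappa\ge1$ and $\theta^*\in[\frac12,1]$. The threshold does not depend on $\delta$.

**The noise.** We assume that $\xi_n$ has a positive continuous density $\varphi=e^{-K}$ with
$$c\,\chi(|\xi|)\le K(\xi)\le C\chi(|\xi|)\quad\text{for large }|\xi|,$$
where either $\chi(u)=\log u$ or $\chi(u)=u^\beta$ with $\beta>0$. In particular $K$ is bounded below. We call the noise

- *heavy* if $\chi(|\nabla U(x)|)/U(x)\to0$;
- *light* if $\limsup\chi(|\nabla U(x)|)/U(x)=\infty$.

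By Lemma 1, Student noise with any number of degrees of freedom is heavy under (D) and (H). Gaussian noise, which always means $\mathcal N(0,I)$, is light under (L).

## 3 Ergodic Properties of the Unadjusted Scheme

### 3.1 Notation and basic definitions

A kernel $P$ with invariant probability $\nu$ is *geometrically ergodic* if there is $\omega<1$ such that $\|P^n(x,\cdot)-\nu\|\le M(x)\omega^n$ in total variation, with $M$ finite $\nu$-a.e.

Write $y(x,\xi)=F^{-1}(\mu(x)+\sigma\xi)$ for the move from $x$ with noise $\xi$. As in Hodgkinson et al. (2021), a change of variables shows that the kernel $Q$ of UPILA1 has density
$$q(x,y)=\sigma^{-m}\varphi\big((F(y)-\mu(x))/\sigma\big)J(y).$$

Every kernel considered below dominates a positive, jointly continuous density. It is therefore Lebesgue-irreducible and aperiodic, and compact sets are small. We use Theorem 15.0.1 of Meyn and Tweedie (1993) in the following form. If $V\ge1$ is continuous, $PV$ is locally bounded and
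$$\limsup PV(x)/V(x)<1,\tag{5}$$
then $P$ has an invariant probability $\nu$, and $\|P^n(x,\cdot)-\nu\|\le CV(x)\omega^n$ for some $\omega<1$ and all $x,n$.

### 3.2 Convergence properties

**Theorem 1.** *Let the noise be Gaussian.*

*(a) Under (D), UPILA1 is geometrically ergodic for $\theta\ge\frac12$.*

*(b) Under (L), UPILA1 is transient for $\theta<\frac12$.*

PROOF: (a) We use the drift function $V=e^{s|F|}$ of Casella et al. (2011). With $g=\nabla U(x)$,
$$|F(x)|^2-|\mu(x)|^2=2h\langle x,g\rangle+(2\theta-1)h^2|g|^2\ge2h\langle x,g\rangle .$$
By Lemma 1(a), $|F(x)|+|\mu(x)|\le C\langle x,g\rangle$ for large $|x|$. So there is $c_0>0$ such that $|\mu(x)|\le a:=|F(x)|-c_0$ for large $|x|$. Note that $a\to\infty$. We have
$$|\mu(x)+\sigma\xi|\le\frac{|\mu(x)+\sigma\xi|^2+a^2}{2a}\le a+\frac{\sigma\langle\mu(x),\xi\rangle}{a}+\frac{\delta|\xi|^2}{2a}.$$
The Cauchy-Schwarz inequality now gives
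$$QV(x)/V(x)\le e^{-sc_0+s^2\delta}(1-2s\delta/a)^{-m/4}.$$
Hence (5) holds for $0<s<c_0/\delta$. The function $QV$ is locally bounded because $\mu$ is continuous.

(b) Write $\rho=1+3\eta$ with $\eta>0$. By Lemma 1(b), $|x|=o(|F(x)|)$. So there is $R>0$ such that $|\mu(x)|\ge(1+2\eta)|F(x)|$ whenever $|F(x)|\ge R$.

With positive probability, $\sigma|\xi_{n+1}|\le\eta R(1+\eta)^n$ for all $n\ge0$. On this event, if $|F(L_0)|\ge R$, induction gives $|F(L_n)|\ge R(1+\eta)^n$ for all $n$. Thus from every point of $\{|F|\ge R\}$ the chain avoids $\{|F|<R\}$ forever with positive probability. Both sets have positive Lebesgue measure, which implies transience (Meyn and Tweedie, 1993, Theorem 8.3.6). $\square$

## 4 The Metropolis Adjusted Implicit Langevin Algorithm

### 4.1 Introduction

Let $y=y(x,\xi)$, and let $\xi'=(F(x)-\mu(y))/\sigma$ be the noise that takes $y$ back to $x$. From (1) and the identity $\mu(y)=-\rho F(y)+y/\theta$ we obtain
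$$\nabla U(y)=-\rho\nabla U(x)+\frac{x-y+\sigma\xi}{h\theta},\tag{6}$$
$$\sigma\xi'=\frac{h(2\theta-1)}{\theta}\nabla U(x)+\frac{x-y}{\theta}+\rho\sigma\xi .\tag{7}$$
Put $\tilde U=U+\log J$. This function is bounded below, and $\tilde U/U\to1$ under (D) and (H). MAPILA1 accepts $y$ with probability $\alpha=1\wedge e^{\ell}$, where
$$\ell(x,\xi)=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}=\tilde U(x)-\tilde U(y)+K(\xi)-K(\xi').\tag{8}$$

Let $P$ be the kernel of MAPILA1, and let $r(x)=1-\mathbb E\alpha$ be its rejection probability. Theorem 5.1 of Roberts and Tweedie (1996b) excludes geometric ergodicity when the $\pi$-essential supremum of $r$ is $1$. Here $\pi$ is positive, and $r$ is continuous by dominated convergence. Therefore
$$\text{geometric ergodicity implies }\sup_x r(x)<1.\tag{9}$$

The next lemma reduces the problem to a comparison of $U(y)$ with $U(x)$.

**Lemma 2.** *Assume (D) and (H).*

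*(a) Suppose that the noise is heavy, and that there is $c_0>0$ with $\limsup U(y(x,\xi))/U(x)\le1-c_0$ for every fixed $\xi$. Then $r(x)\to0$, and for some $C<\infty$ and $\omega<1$,*
$$\|P^n(x,\cdot)-\pi\|\le C\,U(x)\,\omega^n\qquad\text{for all }x,n.\tag{10}$$

*(b) If $|x_n|\to\infty$ and $\ell(x_n,\xi)\to-\infty$ for every fixed $\xi$, then MAPILA1 is not geometrically ergodic. This applies in particular if $\liminf_n U(y(x_n,\xi))/U(x_n)>1$ for every $\xi$.*

PROOF: (a) Fix $\xi$. For large $|x|$ we have $U(y)\le U(x)$, so $|x|+|y|\le C|\nabla U(x)|$ by Lemma 1(a). By (7), $|\xi'|\le C|\nabla U(x)|$, and hence $K(\xi')=o(U(x))$. By (H), both Jacobian terms in (8) are also $o(U(x))$. Thus $\ell(x,\xi)\to\infty$, and $r(x)\to0$ by dominated convergence.

We now check (5) for $V=U$. Since $\varphi$ is bounded,
$$\alpha\,q(x,y)\le e^{U(x)-U(y)}q(y,x)\le CJ(x)e^{U(x)-U(y)} .$$
We use this bound where $U(y)>4U(x)$, and $\alpha\le1$ elsewhere. This gives
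$$\frac{PU(x)}{U(x)}\le r(x)+\mathbb E\Big[4\wedge\frac{U(y(x,\xi))}{U(x)}\Big]+CJ(x)e^{-U(x)}\int Ue^{-U/2}.$$
The integral is finite because $U\ge c|x|^2$, so $PU$ is locally bounded. The first and third terms tend to zero. By Fatou's lemma, the upper limit of the second is at most $1-c_0$.

(b) Dominated convergence gives $r(x_n)\to1$, so (9) applies. For the last assertion, $K$ and $\log J$ are bounded below, so $\ell(x,\xi)\le(1+o(1))U(x)-U(y)$ for fixed $\xi$. $\square$

### 4.2 Convergence properties

**Theorem 2.** *Assume (H).*

*(a) Under (L) and (R), if the noise is heavy and $\theta>\theta^*$, then MAPILA1 is geometrically ergodic and satisfies (10).*

*(b) Under (L) and (R), if $\theta<\theta^*$, then MAPILA1 is not geometrically ergodic for any noise of the type described in Section 2.*

*(c) Under (D), if the noise is heavy and $\theta=1$, then MAPILA1 is geometrically ergodic and satisfies (10).*

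Equation (6) determines the gradient at $y$ up to an error. The level sets need not have a limiting shape, so we do not try to locate $y$. Instead we pass directly from gradients to values of $U$.

**Lemma 3.** *Assume (L) and (R). For each $s\in(0,1)$ there is $c_s\in(0,1)$ with the following property. Let $t_n\to\infty$, $S_n=\{U\le t_n\}$, $a_n,b_n\in S_n$ and $s_n\in[0,s]$. Suppose that, uniformly in $z\in S_n$,*
$$U(z)\ge U(a_n)+s_n\langle\nabla U(b_n),z-a_n\rangle-o(t_n).\tag{11}$$
*Then*
$$U(a_n)\le(1-c_s)U(b_n)+o(t_n).$$
*Condition (11) holds whenever $\nabla U(a_n)=s_n\nabla U(b_n)+O(\sqrt{t_n})$.*

PROOF: By (L), $\sup_{z\in S_n}|z|=o(\sqrt{t_n})$. So the quadratic term in (2) is $o(t_n)$ uniformly on $S_n$. Applying (2) at $a_n$ proves the last sentence of the lemma. Applying it at $b_n$ gives
$$\langle\nabla U(b_n),b_n-a_n\rangle\ge U(b_n)-U(a_n)-o(t_n).$$
Insert this in (11), after writing $z-a_n=(b_n-a_n)-(b_n-z)$. We get
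$$(1-s_n)\big(U(b_n)-U(a_n)\big)\ge U(b_n)-U(z)-s_n\langle\nabla U(b_n),b_n-z\rangle-o(t_n).\tag{12}$$

Apply (R) with $\sqrt s$ in place of $s$, and put $c_s=(1-\sqrt s)\varepsilon$. If $b_n$ is distant enough, take the point $z\in S_n$ provided by (R) at $b_n$. The right side of (12) is then at least
$$(1-\sqrt s)\big(U(b_n)-U(z)\big)-o(t_n)\ge c_sU(b_n)-o(t_n).$$
For the remaining $n$, $U(b_n)$ is bounded, and $z=b_n$ gives the same final bound. Dividing by $1-s_n\in[1-s,1]$ completes the proof. $\square$

PROOF OF THEOREM 2: For (a) and (b), fix $\xi$ and let $x_n,x_n'$ be opposite with ratio $k_n$, where $|x_n|\to\infty$. Put $y_n=y(x_n,\xi)$ and $t_n=\max\{U(x_n),U(y_n)\}$. By (6) and (L),
$$\nabla U(y_n)=\rho k_n\nabla U(x_n')+o(\sqrt{t_n}).\tag{13}$$

(a) Here $\kappa<\infty$ and $\rho\kappa<1$. Fix $s\in(\rho\kappa,1)$. Take any sequence with $|x_n|\to\infty$, and choose opposite points $x_n'$. Eventually $\rho k_n\le s$. By (13), Lemma 3 applies with $a_n=y_n$, $b_n=x_n'$ and $s_n=\rho k_n$. It gives
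$$U(y_n)\le(1-c_s)U(x_n)+o(t_n).$$
So $t_n=U(x_n)$ eventually, and $\limsup_n U(y_n)/U(x_n)\le1-c_s$. The constant $c_s$ depends on neither $\xi$ nor the sequence, so Lemma 2(a) applies.

(b) Here $\rho>0$ and $\rho\kappa>1$. We can therefore choose $s\in(0,1)$ and the opposite pairs, independently of $\xi$, so that $s_n:=1/(\rho k_n)\le s$. Then (13) gives $\nabla U(x_n')=s_n\nabla U(y_n)+o(\sqrt{t_n})$. Lemma 3, with $a_n=x_n'$ and $b_n=y_n$, yields
$$U(x_n)\le(1-c_s)U(y_n)+o(t_n).$$
So $t_n=U(y_n)$ eventually, and $\liminf_n U(y_n)/U(x_n)\ge1/(1-c_s)$. Lemma 2(b) applies.

(c) Now $h\nabla U(y)=x-y+\sigma\xi$ and $\lambda<1/h$. Inequality (2), based at $y$, gives
$$U(x)-U(y)\ge\frac{|x-y|^2+2\sigma\langle\xi,x-y\rangle}{2h}=\frac h2|\nabla U(y)|^2-|\xi|^2 .$$
By Lemma 1(a), $U(x)\ge(1+c)U(y)-C-|\xi|^2$, with $c$ and $C$ independent of $x$ and $\xi$. Lemma 2(a) applies. $\square$

**Remark 1.** Let $m=1$ and $U'(x)\sim\pm p\gamma_\pm|x|^{p-1}$ as $x\to\pm\infty$, with $p>2$ and $\gamma_\pm>0$. This is the class $\mathcal A_{p-2}$ of Casella et al. (2011, Section 5.1). Then $U\sim\gamma_\pm|x|^p$, and (R) holds with $z=ux$ for a fixed $u<1$ close to $1$. The two slopes at level $t$ have sizes asymptotic to $p\gamma_\pm^{1/p}t^{1-1/p}$, so
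$$\theta^*=\frac{\max(\gamma_+,\gamma_-)^{1/p}}{\gamma_+^{1/p}+\gamma_-^{1/p}} .$$
Every value in $[\frac12,1)$ occurs.

We next show that a restriction on the noise is needed.

**Theorem 3.** *Assume (L) and (H). MAPILA1 is not geometrically ergodic in either of the following cases:*

*(a) the noise is light (for example Gaussian) and $\theta\ne\frac12$;*

*(b) the noise is Gaussian, $\theta=\frac12$, and $U(x)\ge c|x|^p$ for some $p>2$.*

PROOF: (a) Choose $|x_n|\to\infty$ such that $g_n=\nabla U(x_n)$ satisfies $\chi(|g_n|)/U(x_n)\to\infty$. Fix $\xi$ and put $y_n=y(x_n,\xi)$.

Along the indices with $U(y_n)\ge2U(x_n)$, (8) gives $\ell(x_n,\xi)\le-(1-o(1))U(x_n)$. Along the other indices, $|x_n-y_n|=o(|g_n|)$ by Lemma 1. Then (7) gives $|\xi'|\ge c|g_n|$, and so $\ell(x_n,\xi)\le2U(x_n)-c\chi(|g_n|)$ eventually. In both cases $\ell(x_n,\xi)\to-\infty$, and Lemma 2(b) applies.

(b) The gradient term in (7) now vanishes, and the proof uses a whole path of moves. It is given in the Appendix. $\square$

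The table summarises the results under (W), (L), (H) and (R).

| Chain and noise | Geometrically ergodic | Not geometrically ergodic |
|---|---|---|
| UPILA1, Gaussian | $\theta\ge\frac12$ | $\theta<\frac12$ (transient) |
| MAPILA1, heavy | $\theta>\theta^*$, or $\theta=1$ | $\theta<\theta^*$ |
| MAPILA1, Gaussian, $U\ge c\lvert x\rvert^p$ with $p>2$ | no $\theta$ | every $\theta$ |

## 5 Examples and Extensions

### 5.1 Polynomial potentials

**Theorem 4.** *Let $U$ be a polynomial of degree $2j$ on $\mathbb R^m$ satisfying (W) and (L).*

*(a) Conditions (H) and (R) hold. Noise with $\chi(u)=u^\beta$ is heavy if $\beta<\frac{2j}{2j-1}$ and light if $\beta>\frac{2j}{2j-1}$.*

*(b) In every dimension, $\theta^*\le\zeta_j<1$, where $\zeta_j$ is the largest node of the $j$-point Gauss-Legendre rule on $[0,1]$.*

*(c) If $2j\le6$, or if the leading form of $U$ is positive away from the origin, then $\theta^*=\frac12$.*

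*(d) The degree in (c) is best possible. The polynomial $(x_1^2+x_2^4)^2+x_1x_2^6$ is convex, satisfies (L), and has $\theta^*>\frac12$.*

PROOF: (a) Condition (H) is immediate. Let $t=U(x)$ be large and $|z|\le t^{1/(2j)}$, so that $U(z)\le Ct$. By convexity of $U+\lambda|\cdot|^2/2$, the polynomial $u\mapsto U(z+u(x-z))$ is bounded by $Ct$ on $[0,1]$. Its degree is at most $2j$, so its first two derivatives are also bounded by $Ct$ there.

Taking $z=0$ and using Lemma 1(b) gives (3), and hence (R). Taking $z=\pm t^{1/(2j)}\nabla U(x)/|\nabla U(x)|$ and subtracting the first derivatives at $u=1$ gives
$$|\nabla U(x)|\le C\,U(x)^{1-1/(2j)}.\tag{14}$$
A reverse inequality holds along any ray on which the leading form is positive. This proves the claims on the noise.

(b) We use the classical quadrature bound for the mean of a polynomial density (see Szegő, 1975, Section 7.72). Let $x,x'$ be opposite with ratio $k$ at a high level $t$. By Lemma 1(b),
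$$A:=\langle\nabla U(x'),x'-x\rangle=\langle\nabla U(x'),x'\rangle+k^{-1}\langle\nabla U(x),x\rangle\ge(1-o(1))t .$$
The polynomial
$$f(u)=U(x'+u(x-x'))+\tfrac\lambda2|x-x'|^2(u^2-u)$$
is convex. It satisfies $f(0)=f(1)$, $f'(0)=-A+o(t)$ and $f'(1)=kA+o(t)$. The Gauss rule has positive weights and is exact up to degree $2j-1$, so
$$f'(1)=\int_0^1uf''(u)\,du\le\zeta_j\int_0^1f''(u)\,du=\zeta_j\big(f'(1)-f'(0)\big).$$
Hence $k/(1+k)\le\zeta_j+o(1)$.

(c) We first show that $U(-x)/U(x)\to1$ implies $\kappa=1$. Otherwise there are opposite pairs $x_n,x_n'$ going to infinity with $s_n:=1/k_n\le s<1$. Put $a_n=-x_n'$, $b_n=x_n$ and $t_n=\max\{U(a_n),U(b_n)\}$. By (2), uniformly on $\{U\le t_n\}$,
$$U(z)=U(-z)+o(t_n)\ge U(x_n')+\langle\nabla U(x_n'),-z-x_n'\rangle-o(t_n).$$
This is (11), because $U(x_n')=U(a_n)+o(t_n)$. Lemma 3 then contradicts $U(a_n)/U(b_n)\to1$.

A positive leading form is even and dominates the other terms, so that case follows.

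Now let $2j\le6$ and put $U_1=U+\lambda|\cdot|^2/2$. We use a weighted decomposition like the local one of Schulz (1991). On each line through the origin, $U_1$ has degree $4$ or $6$. Since $U_1$ is positive and convex, the directions of degree $4$, together with $0$, form a subspace $E$. For $v\in E$ and $w\in E^\perp$,
$$0\le U_1(v+w)\le\tfrac12U_1(2v)+\tfrac12U_1(2w)\le C(1+|v|^4+|w|^6).$$
So $\tau^{-12}U_1(\tau^3v+\tau^2w)$ stays bounded as $\tau\to\infty$. It follows that $U_1$ has no terms of bidegree $(a,b)$ in $(v,w)$ with $3a+2b>12$. The limit is a convex polynomial
$$G=G_{4,0}(v)+G_{2,3}(v,w)+G_{0,6}(w),$$
where the subscripts are bidegrees.

The Hessian of $G$ in $v$ at $(0,w)$ is positive semidefinite and odd in $w$. Hence $G_{2,3}=0$. The forms $G_{4,0}$ and $G_{0,6}$ are positive away from the origin, by the definition of $E$. So $G$ is even and comparable to $|v|^4+|w|^6$. All other terms of $U_1$ are $o(G)$, and therefore $U/G\to1$.

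(d) Additive constants do not affect $\kappa$, so we take $U=G(x_1,x_2^2)$ with $G(a,b)=(a^2+b^2)^2+ab^3$. We have $G_{aa}=12a^2+4b^2$ and
$$\det\nabla^2G=3a^2(4a+3b)^2+b^2(69a^2-24ab+39b^2)\ge0 ,$$
so $G$ is convex. Also $G_b=b(4a^2+3ab+4b^2)\ge0$ for $b\ge0$. Hence $U$ is convex. Condition (L) follows from $G\ge(a^2+b^2)^2/2$.

The map $(x_1,x_2)\mapsto(\tau^2x_1,\tau x_2)$ multiplies $U$ by $\tau^8$ and acts linearly on gradients. It therefore preserves opposite pairs and their ratios. If $\kappa=1$, every opposite pair at every positive level must have ratio $1$.

For a unit vector $e$, let $w_e(t)$ be the maximum of $\langle e,\cdot\rangle$ on $\{U\le t\}$, attained at $x_e(t)$. The function $w_e$ is concave with $w_e(0+)=0$, and convexity of $U$ gives
$$t'-t\ge|\nabla U(x_e(t))|\,\big(w_e(t')-w_e(t)\big)\qquad(t,t'>0).$$
So $w_e'(t)=1/|\nabla U(x_e(t))|$ for almost every $t$. The points $x_e(t)$ and $x_{-e}(t)$ are opposite, so $\kappa=1$ would give $w_e=w_{-e}$ for all $e$. All sublevel sets would then be symmetric about the origin. This is false, since $U(1,1)=5$ and $U(-1,-1)=3$. $\square$

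### 5.2 Behaviour at the threshold

The value of $\kappa$ does not decide the case $\theta=\theta^*$.

**Proposition 1.** *Let $\theta=\frac12$ and let the noise be multivariate Student. Both potentials below have $\theta^*=\frac12$.*

*(a) For $U=1+\gamma|x|^p$ on $\mathbb R^m$, with $\gamma>0$ and $p>2$, MAPILA1 is geometrically ergodic for every $\delta$.*

*(b) For $U=2+x^6+x^3$ on $\mathbb R$, it is not geometrically ergodic for any $\delta$ allowed by (W).*

PROOF: In (a), all gradients on a level set have the same length, so $\kappa=1$. In (b), Theorem 4(c) applies. Fix $\xi$, and note that $F(y)=2x-F(x)+\sigma\xi$.

(a) We have $F(x)=f(|x|)x/|x|$, where $f(u)=u+h\gamma pu^{p-1}/2$ is increasing and convex. For large $|x|$,
$$f(|y|)\le f(|x|)-2|x|+\sigma|\xi|\le f(|x|)-|x| .$$
So $|x|-|y|\ge|x|/f'(|x|)\ge c|x|^{3-p}$, and $U(x)-U(y)\ge c|x|^2$. The Jacobian and noise terms in (8) are $O(\log|x|)$. Hence $\alpha\to1$ and $\tilde U(y)-\tilde U(x)\to-\infty$.

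Choose $s\in(0,1)$ with $\int\varphi^{1-s}<\infty$, and let $V\ge1$ be a multiple of $e^{s\tilde U}$. Since $\alpha\le e^{s\ell}$, we have $\alpha V(y)/V(x)\le C\varphi(\xi)^{-s}$ for all $x$ and $\xi$. Therefore
$$PV(x)/V(x)=\mathbb E\big[1-\alpha+\alpha V(y)/V(x)\big]$$
is bounded, and it tends to $0$ by dominated convergence.

(b) Let $x=-u$ with $u\to\infty$. Then $y/u\to1$, and (6) gives $6y^5+3y^2=6u^5-3u^2+O(u)$. So $y-u\sim-1/(5u^2)$, and
$$U(y)-U(x)=y^6-u^6+y^3+u^3\sim\tfrac45u^3 .$$
Since $\log J(x)=O(\log u)$, we get $\ell\to-\infty$, and Lemma 2(b) applies. $\square$

For the light-tailed family of Casella et al. (2011), MAPILA1 with Student noise is thus geometrically ergodic if and only if $\theta\ge\frac12$.

### 5.3 A Poisson log-normal model

Poisson counts with a Gaussian prior on the log-intensities lead to
$$U(x)=\sum_ie^{x_i}+\tfrac12\langle x,Ax\rangle-\langle b,x\rangle+\text{const},\qquad A\succ0 .$$
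Condition (L) fails here. However, $U$ is convex and satisfies (D) and (H).

**Proposition 2.** *For this target, with Student noise and any $\delta>0$, MAPILA1 is geometrically ergodic if and only if $\theta=1$.*

PROOF: Sufficiency is Theorem 2(c). Let $\theta<1$, $\mathbf 1=(1,\dots,1)$, $x_n=n\mathbf 1$ and $y_n=y(x_n,\xi)$. For large $n$,
$$\langle\mathbf 1,F(y_n)\rangle=\langle\mathbf 1,\mu(x_n)+\sigma\xi\rangle\le-ce^n .$$
On the other hand, $\langle\mathbf 1,F(y)\rangle\ge-C(1+|y|)$ for all $y$. So $U(y_n)\ge ce^{2n}$, while $U(x_n)=O(e^n)$. Lemma 2(b) applies. $\square$

### 5.4 A split-step variant

Let $T(x)=y(x,0)$, and propose $Y=T(x)+\sigma\xi$ with Gaussian $\xi$. The acceptance ratio then contains no determinant. This is a fully implicit counterpart of the split-step scheme of Casella et al. (2011). For $\theta=1$ it is the proximal MALA of Pereyra (2016).

**Proposition 3.** *Assume (L), (R) and $|\nabla U|=o(U)$. The Metropolis-Hastings chain with this proposal satisfies (10) if $\theta>\theta^*$ or $\theta=1$. It is not geometrically ergodic if $\theta<\theta^*$.*

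By (14), this covers all the polynomials of Theorem 4.

PROOF: The log acceptance ratio is
$$\ell=U(x)-U(Y)+\tfrac12|\xi|^2-|x-T(Y)|^2/(2\delta).$$
Since $\nabla\log U\to0$, we have $U(z+\sigma\xi)/U(z)\to1$ as $|z|\to\infty$, for fixed $\xi$. The comparisons of $U(y)$ with $U(x)$ in the proof of Theorem 2 did not use (H), so they apply to $T$.

If $\theta>\theta^*$ or $\theta=1$, they give $U(T(z))\le(1-c_0)U(z)+C$ for all $z$, with $c_0\in(0,1)$. Hence $U(Y)\le(1-c_0+o(1))U(x)$, and $U(T(Y))\le U(x)$ for large $|x|$. By (L), $|x-T(Y)|^2=o(U(x))$, so $\ell\to\infty$. The drift estimate in Lemma 2(a) now applies with $J\equiv1$.

If $\theta<\theta^*$, there is a sequence $|x_n|\to\infty$ with $U(T(x_n))\ge(1+c)U(x_n)$. Along it, $\ell\to-\infty$ for every $\xi$. Criterion (9) holds for this chain too, and gives the result. $\square$

## 6 Conclusion

For the light-tailed targets of Section 2, the unadjusted $\theta$-method with Gaussian noise has threshold $1/2$ in every dimension. Under (H) and (R), the adjusted method with heavy noise has threshold $\kappa/(1+\kappa)$. The two can differ even for a convex polynomial in the plane. Backward Euler is the only choice of $\theta$ for which the adjusted chain is geometrically ergodic throughout this class.

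We have not treated the linearly implicit and local linearization schemes of Casella et al. (2011). Nor have we treated $\theta>\theta^*$ with noise that is neither heavy nor light. The dependence of the constants in (10) on the dimension also remains to be studied.

## Appendix: proof of Theorem 3(b)

### Preliminaries

Put $\Psi(x)=\frac12|x|^2+\frac h2U(x)$. This function is strongly convex, and $F=\nabla\Psi$. Its convex conjugate satisfies $\nabla\Psi^*=F^{-1}$ and $\Psi(x)+\Psi^*(F(x))=\langle x,F(x)\rangle$. With $d=x-y$, equations (1), (7) and (8) give
$$F(x)+F(y)=2x+\sigma\xi,\qquad \ell=\tilde U(x)-\tilde U(y)-|d|^2/h-2\langle\xi,d\rangle/\sigma.\tag{15}$$

Suppose that the chain is geometrically ergodic. By (9), we can choose $M$ with $\Pr(|\xi|>M)+e^{-M}<1-\sup r$. Then from every $x$ there is a move with $|\xi|\le M$ and $\ell\ge-M$. Call such a move *good*.

### Good moves are long

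We claim that $|d|\to\infty$ as $|x|\to\infty$, uniformly in $|\xi|\le M$. By Lemma 1(b), $|x|^2+|F(x)|=o(\langle x,F(x)\rangle)$. If $d$ stayed bounded along a sequence with $|x|\to\infty$, then (15) would give
$$\langle y,F(y)\rangle=\langle y,2x+\sigma\xi\rangle+\langle d,F(x)\rangle-\langle x,F(x)\rangle\to-\infty .$$
This contradicts (D), which proves the claim.

Fix $\eta>0$ with $1+2\eta<p-1$. By the claim and (15), there is $R$ such that every good move from $|x|>R$ satisfies
$$1\le|d|^2+\sigma M|d|\le(1+\eta)h\big(\tilde U(x)-\tilde U(y)\big).\tag{16}$$

### Summing along a path

Start from $x_0$ with $|x_0|>R$, and follow good moves $x_{i+1}=y(x_i,\xi_i)$. Since $\tilde U$ is bounded below, (16) shows that there is a first $N$ with $|x_N|\le R$. Both $x_N$ and $x_{N+1}$ lie in a compact set that does not depend on $x_0$.

Put $z_i=F(x_i)$, $d_i=x_i-x_{i+1}$ and $w_i=|x_i|^2+\sigma\langle x_i,\xi_i\rangle$. By (15),
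$$z_i-z_{i+2}=2d_i+\sigma(\xi_i-\xi_{i+1}).$$
Convexity of $\Psi^*$ gives
$$\Psi^*(z_i)-\Psi^*(z_{i+2})\le\langle x_i,z_i-z_{i+2}\rangle=|d_i|^2-\sigma\langle d_i,\xi_{i+1}\rangle+w_i-w_{i+1}.$$
Sum over $0\le i<N$ and use (16). By (L) and (H), as $|x_0|\to\infty$,
$$\Psi^*(z_0)+\Psi^*(z_1)\le(1+\eta)h\tilde U(x_0)+w_0+C=(2+2\eta+o(1))\Psi(x_0).\tag{17}$$

### The contradiction

For large $|z|$, put $x=F^{-1}(z)$, $\bar x=F^{-1}(-z)$ and $S(z)=\Psi^*(z)+\Psi^*(-z)$. For a path started at $x_0=x$, we have $z_1=-z+2x+\sigma\xi_0$. So
$$\Psi^*(z_1)\ge\Psi^*(-z)+\langle\bar x,2x+\sigma\xi_0\rangle .$$
The last term is $o(\Psi(x)+\Psi(\bar x))$ by (L). Substitute this in (17), do the same for a path started at $\bar x$, and add the two inequalities. For large $|z|$ we obtain
$$S(z)\le(1+2\eta)\big(\Psi(x)+\Psi(\bar x)\big)=(1+2\eta)\big(\langle z,\nabla S(z)\rangle-S(z)\big).$$

Since $\Psi^*(z)\ge|z|-C$, the function $S$ is positive for large $|z|$. Integrating along rays gives $S(z)\ge c|z|^{1+1/(1+2\eta)}$ there. But $\Psi(x)\ge c|x|^p$ implies $S(z)\le C|z|^{1+1/(p-1)}$. These bounds are incompatible, because $1+2\eta<p-1$. $\square$
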